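# Certifying Weakly Damped Black-Box Systems with Fewer Samples than a Grid: Periodic Orbits and Diophantine Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh, Waga and Suenaga certify the stability of a black-box system from exact samples of its vector field and a Lipschitz bound. They save samples by placing them unevenly. We ask how far this saving can go for a weakly damped $C^1$ system $\dot x=f_0(x)+\varepsilon f_1(x)$ in fixed dimension $n$. We assume that $f_0$ conserves an energy, that $f_1$ strictly dissipates it on a fixed energy shell, and that the given Lipschitz bound exceeds the Lipschitz constant of $f_0$. A grid certifies the shell with $O(\varepsilon^{-n})$ samples.

If $f_0$ preserves volume, no fixed finite-dimensional linear template of Lyapunov functions improves on this order, whatever the sampling rule and the verifier. Without a fixed template, $o(\varepsilon^{-n})$ samples suffice **if and only if the periodic points of $f_0$ in the shell have measure zero**. For harmonic oscillators with nonlinear damping, the optimal sample exponent, defined as a limit superior, is **$n-1/\mu$**. Here $\mu$ is the simultaneous approximation exponent of the frequencies. Two oscillators need $\Theta(\varepsilon^{-4})$ samples at a rational frequency ratio and $\Theta(\varepsilon^{-7/2})$ at ratio $\sqrt2$.

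The template-free lower bounds hold for every sound method. The upper bounds use the regional verification condition of Hsieh et al. unchanged. They are attained by a single black-box algorithm, whose computation time we do not bound.

## 1 Introduction

Finitely many samples of a Lipschitz vector field can prove that a Lyapunov function decreases throughout a region. Zhou et al. [2] obtain such proofs from a grid. Hsieh, Waga and Suenaga [1] introduce a *regional verification condition* that accepts arbitrary sample sets. They learn a Lyapunov function from a linear template and refine the samples only where verification fails. Their experiments show large savings, but do not determine how many samples are necessary.

We study this question for weakly damped systems. The simplest example is a pair of oscillators,
$$\dot z_1=(i\omega_1-\varepsilon)z_1,\qquad \dot z_2=(i\omega_2-\varepsilon)z_2,\qquad z\in\mathbb C^2=\mathbb R^4 .$$
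At every point of the shell $1\le\|z\|\le2$, an error of order $\varepsilon$ in the vector field can reverse the decay of the energy. It therefore seems that a grid of spacing $\varepsilon$, with order $\varepsilon^{-4}$ samples, is unavoidable.

This is true for every fixed linear template, but false in general. To keep a trajectory from decaying, an error must act along much of that trajectory. Samples concentrated on thin walls can rule this out. The walls divide the shell into long cells, and trajectories cross each wall in one direction only. The cells can be about as long as the time an undamped orbit takes to nearly close up. This is how periodic orbits and Diophantine approximation enter the problem.

Our contributions, under the standing assumptions of Section 2, are as follows.

1. For volume-preserving $f_0$, every fixed finite-dimensional linear template needs $\Omega(\varepsilon^{-n})$ samples (Theorem 1). This covers the learner of [1].
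2. The smallest certificate has size $o(\varepsilon^{-n})$ if the periodic points of $f_0$ in the shell have measure zero, and $\Theta(\varepsilon^{-n})$ otherwise (Theorem 2).
3. For oscillators, we determine the optimal limsup exponent for every frequency vector (Theorems 3 and 4). For almost every frequency vector it is a limit and equals $n-1+2/n$.
4. One algorithm, given only the shell and the Lipschitz bound, attains these upper bounds with unrestricted computation (Theorem 5).

*Paper Organization.* Section 2 fixes the model. Section 3 gives two general tools and the template lower bound. Section 4 treats general systems, Section 5 treats oscillators, and Section 6 gives the algorithm. Section 7 concludes. The longer proofs are in Appendix A.

### 1.1 Related Works

**Table 1.** Number of samples for two weakly damped oscillators.

| Method | Frequency ratio | Samples |
|---|---|---|
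| Evenly spaced samples, as in [2] | any | $O(\varepsilon^{-4})$ |
| Any sampling with a fixed linear template, as in [1] | any | $\Omega(\varepsilon^{-4})$ (Theorem 1) |
| Best sound method | rational | $\Theta(\varepsilon^{-4})$ |
| Best sound method | irrational, with irrationality exponent $\mu$ | $o(\varepsilon^{-4})$, limsup exponent $4-1/\mu$ |
| Best sound method | $\sqrt2$ | $\Theta(\varepsilon^{-7/2})$ |

*Sampling-Based Stability Proofs.* The closest work is [1]. Bobiti and Lazar [3] use uneven sampling for known dynamics. Tacchi et al. [4] compute piecewise affine Lyapunov functions that are valid for all Lipschitz models of a fixed data set. The sample bounds of [5] count trajectories, and those of [6] are statistical, so both concern different models. We know of no earlier matching bounds in the present model when the Lyapunov function is free.

*Certified Lipschitz Optimization.* Bachoc et al. [7] describe the cost of certifying the maximum of one Lipschitz function by an integral of the form $\int\text{margin}^{-n}$. Zhao [8] removes the logarithmic loss from their lower bound. The counting in Lemma 1 and the single-bump argument in Theorem 1 are of this kind. For the energy function, that integral has order $\varepsilon^{-n}$. Our upper bounds go below this order, and our matching lower bounds perturb the system along a whole orbit.

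*Ideas from Dynamics.* Weighted sums of elementary Lyapunov functions go back to Conley [9]; see [10] for time functions of cone fields. Lemma 3 is a tower argument in the spirit of Rokhlin's lemma [11]. Lemma 2 is an elementary relative of Pugh's closing lemma [12]. Replacing frequencies by nearby periodic ones follows Lochak [13]. The measure-zero condition of Theorem 2 also governs the improved Weyl remainder of Duistermaat and Guillemin [14]. Canzani and Galkowski [15] quantify that improvement using covers by tubes that do not return to themselves.

## 2 Preliminaries

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max(s,0)$, and $X_r$ for the closed $r$-neighborhood of a set $X$. For a finite set $S$, let $d_S(x)=\operatorname{dist}(x,S\cup\{0\})$.

### 2.1 Weakly Damped Systems

**Definition 1 (Weakly Damped System).** Let $n\ge2$. Let $H:\mathbb R^n\to[0,\infty)$ be $C^1$ and proper, with $H(0)=0$. The region of interest is $X=\{1\le H\le4\}$. Let $f_0,f_1$ be globally Lipschitz $C^1$ vector fields that vanish at $0$ and satisfy
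$$\nabla H\cdot f_0=0\ \text{ on }\mathbb R^n,\qquad \nabla H\cdot f_1<0\ \text{ on }X .$$
The system is $f_\varepsilon=f_0+\varepsilon f_1$, with a Lipschitz bound $L>\operatorname{Lip}(f_0)$.

Throughout, $\varepsilon>0$ is sufficiently small. Unless stated otherwise, the positive constants $c,C$ depend only on $(H,f_0,f_1,L)$. The flows of $f_0$ and $f_\varepsilon$ are $\varphi_t$ and $\varphi^\varepsilon_t$. We fix $\sigma>0$ with $\operatorname{Lip}(f_\varepsilon)\le L-\sigma$.

Since $\nabla H\neq0$ on $X$, the set $X$ is the closure of its interior. Its boundary $\partial X=\{H=1\}\cup\{H=4\}$ has measure zero.

### 2.2 Sample Certificates

Let $\mathcal F$ be the set of $L$-Lipschitz vector fields on $\mathbb R^n$ that vanish at $0$. Given $f\in\mathcal F$ and a finite set $S$, a field $g\in\mathcal F$ is *consistent* if $g=f$ on $S$.

**Definition 2 (Certificate).** The set $S$ is a *certificate* for $f$ if, for every consistent $g$:

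- the sets $\{H\le1\}$ and $\{H\le4\}$ are positively invariant;
- every trajectory starting in $X$ reaches $\{H<1\}$.

Let $N(\varepsilon)$ be the least size of a certificate for $f_\varepsilon$.

A method is *sound* if it never reports these stability properties wrongly on $\mathcal F$. It cannot distinguish consistent fields, so it needs at least $N(\varepsilon)$ samples on $f_\varepsilon$, even if it is adaptive.

**Definition 3 (Lyapunov Certificate).** A certificate $S$ is a *Lyapunov certificate* if there are a $C^1$ function $V$, with $V(0)=0$ and $V>0$ on $X$, and a Delaunay triangulation of $S$ covering $X$, with the following property. For each $x\in X$, each simplex containing $x$ has a vertex $s$ such that
$$L\|\nabla V(x)\|\,\|x-s\|+\nabla V(x)\cdot f(s)<0. \tag{1}$$
A set is a *robust certificate* for $f_\varepsilon$ if it is a Lyapunov certificate for every $f\in\mathcal F$ with $\|f-f_\varepsilon\|\le c\varepsilon$ on $X$.

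Condition (1) is the regional verification condition of [1]. All our upper bounds produce robust certificates. All our lower bounds on $N$ produce a consistent field with an equilibrium or a periodic orbit in $X$. The bounds therefore also hold if one asks only for a verified Lyapunov function on $X$.

We use two ways of building consistent fields. The first is Kirszbraun's theorem [16]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. The second is the following fact:
$$\|v\|\le\sigma d_S(x)\quad\Longrightarrow\quad g(x)=f_\varepsilon(x)+v\ \text{ for some consistent }g. \tag{2}$$
When $d_S(x)>0$, take $g(z)=f_\varepsilon(z)+(1-\|z-x\|/d_S(x))_+\,v$.

## 3 Margins, Closed Orbits, and Templates

We first give one tool for upper bounds and one for lower bounds. We then show that a fixed template cannot improve on the order of a grid.

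### 3.1 From Margins to Samples

Suppose a function decreases with a small margin only near a set $\Sigma$. Then dense samples are needed only near $\Sigma$.

**Lemma 1.** *Let $\Sigma\supseteq\partial X$ be compact, let $\varepsilon\le w\le1$, and put*
$$h(x)=\min\{w,\ \varepsilon+\operatorname{dist}(x,\Sigma)\}.$$
*Suppose that $a>0$ and $W\in C^1(\mathbb R^n)$ satisfy*
$$\nabla W\cdot f_\varepsilon<-a\,h\,\|\nabla W\|\quad\text{on }X. \tag{3}$$
*Then there is a robust certificate of size at most $C\int_{X_2}h^{-n}$. Both $C$ and the robustness constant depend only on $a$ and the system.*

*Proof.* Take a net whose local spacing is a small multiple of $h$. The details are in Appendix A.1. ∎

The choice $W=H$ and $w=\varepsilon$ gives $N(\varepsilon)\le C\varepsilon^{-n}$.

### 3.2 Closing an Orbit That Meets Few Samples

An approximate periodic orbit can be made exact without changing any sample, provided it spends little time near the samples. Below, $|t-t'|$ denotes distance on the circle $\mathbb R/q\mathbb Z$.

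**Lemma 2.** *For each $B\ge1$ there is $M\ge1$ such that the following holds for small $\varepsilon$, uniformly in $q>0$ and $S$. Let $\gamma:\mathbb R/q\mathbb Z\to X$ be a $C^1$ curve such that:*

1. *$\|\dot\gamma\|\le B$, $\ \|\dot\gamma-f_\varepsilon(\gamma)\|\le B\varepsilon$, and $\operatorname{dist}(\gamma,\partial X)\ge1/B$;*
2. *$\|\gamma(t)-\gamma(t')\|\ge\min\{|t-t'|,M\varepsilon\}/B$ for all $t,t'$;*
3. *the set $\{t:d_S(\gamma(t))<2M\varepsilon\}$ has measure at most $\min\{1,q/2\}$.*

*Then some field consistent with $f_\varepsilon$ on $S$ has a periodic orbit in $X$.*

*Proof.* We track $\gamma$ with a feedback that is switched off near the samples, and extend this feedback to a vector field. See Appendix A.2. ∎

### 3.3 Fixed Templates Need the Full Grid

**Theorem 1.** *Assume $\operatorname{div}f_0=0$. Let $V\in C^1(\mathbb R^n)$ satisfy $\nabla V\cdot g<0$ on $X$ for every $g$ consistent with $f_\varepsilon$ on $S$. Then*
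$$|S|+1\ \ge\ c\,\varepsilon^{-n}\,\frac{\int_X\|\nabla V\|}{\max_X\|\nabla V\|}.$$
*In particular, if $V$ is chosen from a fixed finite-dimensional linear space $\mathcal V$, then $|S|+1\ge c_{\mathcal V}\,\varepsilon^{-n}$.*

*Proof.* By (2), $\sigma d_S\|\nabla V\|<-\nabla V\cdot f_\varepsilon$ on $X$. The flow $\varphi_t$ preserves $X$ and volume, so $\int_X\nabla V\cdot f_0=0$. Hence
$$\sigma\int_Xd_S\|\nabla V\|\le\varepsilon\max_X\|f_1\|\int_X\|\nabla V\| .$$
By Markov's inequality, at least half of $\int_X\|\nabla V\|$ comes from the set $\{d_S\le C\varepsilon\}$. This set has volume at most $C(|S|+1)\varepsilon^n$, which proves the first claim. The second follows because the $L^1$ norm and the maximum norm are equivalent on the finite-dimensional space $\{\nabla V|_X:V\in\mathcal V\}$. ∎

To beat the grid, $\nabla V$ must therefore concentrate on a set of small volume. Condition (1) permits this, because it depends only on the direction of $\nabla V(x)$.

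## 4 A Periodic-Orbit Criterion

Let $\mathrm{Per}$ be the set of $x\in X$ such that $\varphi_t(x)=x$ for some $t>0$. It includes the equilibria. This section does not assume that $f_0$ preserves volume.

**Theorem 2.** *For every weakly damped system:*

*(a) if $\mathrm{Per}$ has positive measure, then $N(\varepsilon)=\Theta(\varepsilon^{-n})$;*

*(b) if $\mathrm{Per}$ has measure zero, then there are robust certificates of size $o(\varepsilon^{-n})$.*

For part (b) we need a small set in which every orbit eventually spends a long stretch of time. The next lemma supplies it in analytic form. We write $\dot F=\nabla F\cdot f_0$.

**Lemma 3.** *Suppose that $\mathrm{Per}$ has measure zero, and let $R\ge2$. There are $C^1$ functions $\rho\ge0$ and $b$, and a number $c_R>0$, such that $\operatorname{supp}\rho$ is compact with volume at most $1/R$, and*
$$\dot b+2R\,(\dot\rho)_+\le\rho/2-c_R\quad\text{on }X .$$

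*Proof.* See Appendix A.3. ∎

*Proof of Theorem 2.* For (a), we apply Lemma 2 to a periodic orbit chosen by averaging.

For (b), choose $\kappa>0$ with $\nabla H\cdot f_1\le-\kappa$ on $X$, and put $u=H/(\kappa\varepsilon)$. Let $\zeta$ be a nondecreasing $C^1$ staircase that equals $jR$ on $[jR+1,(j+1)R]$ for each integer $j$. With $\eta=1/(1+\max\rho)$, define
$$W=\zeta(u)+\eta\big[\rho\,(u-\zeta(u))+b\big]. \tag{4}$$
This function has a small margin only on the risers of the staircase and on $\operatorname{supp}\rho$. Both sets have small volume when $R$ is large. Appendix A.4 completes both parts. ∎

## 5 The Sample Exponent of Oscillators

An *oscillator system* is a weakly damped system on $\mathbb R^n=\mathbb C^k$, $n=2k$, with
$$H(x)=\|x\|^2,\qquad f_0(x)=Ax,\qquad A=\operatorname{diag}(i\omega_1,\dots,i\omega_k),\qquad\omega_j>0 .$$
The damping $f_1$ may be nonlinear and may couple the oscillators. We rescale time so that $\max_j\omega_j=1$.

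### 5.1 Upper and Lower Bounds

The function $\Delta(t)=\operatorname{dist}(t\omega,2\pi\mathbb Z^k)$ measures how nearly the undamped orbits close at time $t$. Define
$$K(\varepsilon)=\min_{t\ge1}\max\{t,\ \Delta(t)/\varepsilon\}.$$

**Theorem 3.** *For every oscillator system:*

*(a) there is a robust certificate of size at most $C\varepsilon^{-n}/K(\varepsilon)$;*

*(b) if $1\le t\le c/\varepsilon$ and $\Delta(t)\le\varepsilon t$, then $N(\varepsilon)\ge c\,\varepsilon^{-n}/t$.*

*Proof.* Part (a) is proved in Section 5.2. For (b), a change of at most $\varepsilon$ in $\omega$ makes every orbit periodic, and we apply Lemma 2. See Appendix A.5. ∎

Let $r$ be the dimension of the $\mathbb Q$-span of $\omega_1,\dots,\omega_k$, and let
$$\mu(\omega)=\sup\{\nu:\ \Delta(t)\le t^{1-\nu}\text{ for arbitrarily large }t\}.$$
If $r=1$, then $\mu=\infty$. If $k=r=2$, then $\mu$ is the irrationality exponent of $\omega_1/\omega_2$.

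**Theorem 4.** *For every oscillator system,*
$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=n-\frac1{\mu(\omega)} .$$
*Moreover:*

*(a) If all $\omega_j$ are algebraic, then $N(\varepsilon)=\varepsilon^{-(n-1+1/r)+o(1)}$. The same holds, with $r=k$, for almost every choice of frequency ratios.*

*(b) If $r\ge2$ and $\Delta(t)\ge c\,t^{-1/(r-1)}$ for $t\ge1$, then $N(\varepsilon)=\Theta(\varepsilon^{-(n-1+1/r)})$. In particular, two oscillators with frequency ratio $\sqrt2$ have $N(\varepsilon)=\Theta(\varepsilon^{-7/2})$.*

*Proof.* We combine Theorem 3 with the approximation theorems of Dirichlet and Schmidt. See Appendix A.8. ∎

### 5.2 Lyapunov Functions from Thin Cones

Write $K=K(\varepsilon)$ and $w=\varepsilon K$. We cover $X$ by cones of length about $K$ and width about $w$ that follow the flow. Dense samples will be needed only on their walls and on $\partial X$.

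Since $\Delta(t)\ge|t|$ for $|t|\le\pi$, the definition of $K$ gives
$$K\ge3,\qquad \Delta(t)\ge\min\{|t|,w\}\quad\text{for }|t|<K. \tag{5}$$
We also have the following form of Dirichlet's theorem:
$$\text{for each integer }Y\ge1\text{ there is }t\in[1,CY^{r-1}]\text{ with }\Delta(t)\le C/Y. \tag{6}$$
To see this, write the $\omega_j$ as integer combinations of numbers $\beta_1,\dots,\beta_r$ with $0<\beta_1\le1$. Dirichlet's theorem gives an integer $1\le m\le Y^{r-1}$ with $\operatorname{dist}(m\beta_i/\beta_1,\mathbb Z)\le1/Y$ for all $i$. Take $t=2\pi m/\beta_1$.

Choosing $Y=\lceil\varepsilon^{-1/r}\rceil$ in (6) shows that $w\le C\varepsilon^{1/r}$. In particular, $w\to0$.

Fix $\kappa\in(0,1]$ such that $x\cdot f_1(x)\le-2\kappa\|x\|$ on a neighborhood of $X$. For $1/2\le\|p\|\le5/2$ and $y\perp Ap$, put
$$\Psi_p(t,y)=\varphi^\varepsilon_t(p+y),\qquad s(t,y)=\kappa\varepsilon t-\sqrt{\kappa^2\varepsilon^2+\|y\|^2}.$$
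For a constant $J\ge6$, consider the cone
$$\mathcal C_p=\{(t,y):\ 0\le t\le2JK,\ \ y\perp Ap,\ \ \|y\|\le\kappa\varepsilon t\}.$$
We name the images under $\Psi_p$ of three parts of $\mathcal C_p$:

- the *wall* $\Sigma_p$, where $\|y\|=\kappa\varepsilon t$;
- the *cap* $E_p$, where $t\ge JK$;
- the *core* $G_p$, where $t<JK$ and $s>0$.

The map $\Psi_p$ need not be injective.

**Lemma 4 (Ordered Cover).** *There are a constant $J$ and a set $P$ of at most $C/(Kw^{n-1})$ points with the following property. Each $x\in X$ lies in the core of some $p\in P$ such that $\|p\|<\|p'\|$ for every $p'\in P$ whose cap contains $x$.*

*Proof.* The size bound is a packing argument based on (5). The ordering comes from the damping. See Appendix A.6. ∎

Let $\Sigma=\partial X\cup\bigcup_{p\in P}\Sigma_p$, and define $h$ as in Lemma 1.

**Lemma 5 (One Cone).** *There are a constant $a>0$ and $C^1$ functions $W_p$, $p\in P$, such that*
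$$\Gamma(W_p):=\nabla W_p\cdot f_\varepsilon-a\,h\,\|\nabla W_p\|$$
*is nonnegative outside $E_p$ and positive on $G_p\setminus E_p$. Furthermore,*
$$\int_{\operatorname{dist}(x,\Sigma_p)\le w}\big(\varepsilon+\operatorname{dist}(x,\Sigma_p)\big)^{-n}dx\le CKw^{n-2}\varepsilon^{1-n}. \tag{7}$$

*Proof.* In the coordinates $(t,y)$, the function is $e^ts_+^2$, cut off in the cap. See Appendix A.7. ∎

*Proof of Theorem 3(a).* List $P$ as $p_1,p_2,\dots$ in order of nondecreasing norm. For $\eta\in(0,1)$, put $F=\sum_i\eta^iW_{p_i}$. The triangle inequality gives $\Gamma(F)\ge\sum_i\eta^i\,\Gamma(W_{p_i})$.

Fix $x\in X$, and let $p_j$ be the point given by Lemma 4. Then $x\notin E_{p_i}$ for all $i\le j$. The caps are closed, so $x$ has a bounded neighborhood on which
$$\Gamma(W_{p_i})\ge0\ \text{ for }i<j,\qquad \Gamma(W_{p_j})\ge c_x>0 .$$
On this neighborhood $\Gamma(F)\ge\eta^j(c_x-C_x\eta)$, where $c_x$ and $C_x$ may depend on $x$ and $\varepsilon$ but not on $\eta$. By compactness, some $\eta>0$ makes $\Gamma(F)$ positive on all of $X$. Thus $W=-F$ satisfies (3).

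The two spheres forming $\partial X$ contribute at most $C\varepsilon^{1-n}$ to $\int h^{-n}$. By (7),
$$\int_{X_2}h^{-n}\le Cw^{-n}+C\varepsilon^{1-n}+\frac{C}{Kw^{n-1}}\,Kw^{n-2}\varepsilon^{1-n}\le\frac{C\varepsilon^{-n}}{K}.$$
Lemma 1 completes the proof. ∎

## 6 Finding the Certificates from Black-Box Queries

The constructions above use knowledge of $f_\varepsilon$. Robustness removes this requirement. A coarse interpolant can decide where to sample, while soundness still rests only on the Lipschitz bound.

**Algorithm 1.** The inputs are $H$, $L$ and query access to $f\in\mathcal F$. Fix a cube containing $X$. For $i=1,2,\dots$:

1. Sample $f$ on the grid with $2^i$ intervals per side. Let $\hat f$ be the multilinear interpolant.
2. Call a set *$\lambda$-safe* if it is a Lyapunov certificate for every $\tilde f\in\mathcal F$ with $\|\tilde f-\hat f\|\le\lambda$ on $X$. Choose a $\lambda$-safe set $S$ with $|S|\le2^{in}$ and with $\lambda\in\{1,\frac12,\frac14,\dots\}$ as large as possible. If there is none, go to the next $i$.
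3. Sample $f$ on $S$. If $S$ is a Lyapunov certificate for $f$, return it.

The test in step 3 depends only on the observed data.

**Theorem 5.** *Algorithm 1 is sound. On a weakly damped system it uses $O(\varepsilon^{-n})$ samples, and $o(\varepsilon^{-n})$ samples if $\mathrm{Per}$ has measure zero. On an oscillator system it uses $O(\varepsilon^{-n}/K(\varepsilon))$ samples.*

*Proof.* Soundness follows from step 3. Let $S^*$ be a robust certificate with tolerance $c\varepsilon\le1$. Suppose that $2^{in}\ge|S^*|$ and $\|\hat f-f_\varepsilon\|\le c\varepsilon/4$ on $X$. Then $S^*$ is $\lambda$-safe for all $\lambda\le3c\varepsilon/4$, so step 2 selects $\lambda\ge3c\varepsilon/8$. This exceeds the interpolation error, so step 3 succeeds. By then the algorithm has used $O(2^{in})$ samples.

It remains to bound the size of the grid. On cells of diameter $\delta$, the interpolation error is at most $\delta$ times the oscillation of $Df_\varepsilon$ on a cell. For oscillators this is at most $C\varepsilon\delta$, so a grid of bounded size suffices. In general it is $o(\delta)$, uniformly in $\varepsilon$. For each fixed $R$, any $\delta\le R\varepsilon$ then suffices once $\varepsilon$ is small, so the grid needs only $o(\varepsilon^{-n})$ points. Now take $S^*$ from Lemma 1, Theorem 2(b) or Theorem 3(a). ∎

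## 7 Conclusion

For weakly damped oscillators, the regional verification condition of [1] already attains the optimal sample exponent. No other sound verifier can lower it. The loss in [1] comes from the fixed template, which costs a factor of at least $\varepsilon^{-(1-2/n)+o(1)}$ for almost every frequency vector. For general weakly damped systems, the order of the grid can be improved exactly when almost no undamped orbit is periodic.

These results are asymptotic in $\varepsilon$ and count exact samples only. The constants depend on the system, our Lyapunov functions have a very large dynamic range, and Algorithm 1 is not efficient. For frequencies outside Theorem 4(a) and (b), the two bounds of Theorem 3 need not match at every $\varepsilon$. It remains open to find the order at every scale, and to give a practical learner whose template grows as the damping decreases.

## A Complete Proofs

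### A.1 Proof for Lemma 1

Decrease $a$, if necessary, so that $\nabla H\cdot f_1<-a\|\nabla H\|$ on $X$. Since $h=\varepsilon$ on $\partial X$, the function $H$ satisfies the inequality in (3) there. Let $f\in\mathcal F$ satisfy $\|f-f_\varepsilon\|\le a\varepsilon/2$ on $X$. As $h\ge\varepsilon$, we have
$$v\cdot f(x)<-\tfrac a2h(x)\|v\| \tag{8}$$
for $v=\nabla W(x)$ with $x\in X$, and for $v=\nabla H(x)$ with $x\in\partial X$.

*The samples.* Put $\beta=\min\{1/16,\,a/(32L)\}$. Let $S\subset X_1$ be maximal subject to $\|s-s'\|\ge\beta\max\{h(s),h(s')\}$ for distinct $s,s'$. Since $h$ is 1-Lipschitz, every $x\in X_1$ is within $2\beta h(x)$ of $S$. The open balls of radius $\beta h(s)/2$ about the samples are disjoint and lie in $X_2$, and $h\le2h(s)$ on each. Hence $|S|\le C\int_{X_2}h^{-n}$.

*The simplices.* Each $x\in X$ lies in the convex hull of $S$. Otherwise some point at distance $1$ from $x$ would be at distance at least $1$ from $S$.

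Take a Delaunay simplex containing $x$, and suppose that its circumradius is at least $\ell=4\beta h(x)$. Its circumball then contains a ball of radius $\ell$ whose center $x'$ satisfies $\|x'-x\|\le\ell$. The interior of that ball has no sample. This contradicts
$$\operatorname{dist}(x',S)\le2\beta h(x')\le2\beta(1+4\beta)h(x)<\ell .$$
Every vertex $s$ therefore satisfies $\|x-s\|\le8\beta h(x)$.

*Verification.* For each such vertex and each consistent $g$, (8) gives
$$v\cdot g(x)\le v\cdot f(s)+L\|v\|\|x-s\|\le v\cdot f(x)+16\beta Lh(x)\|v\|<0 .$$
Thus $H$ strictly decreases along $g$ on $\partial X$, which gives the required invariance. Also, $W$ strictly decreases along $g$ on the compact set $X$, so no trajectory stays in $X$. Hence $S$ is a certificate.

Finally, add a constant to $W$ to make it positive on $X$. Multiply by a smooth cutoff that equals $1$ near $X$ and vanishes at $0$. The resulting function $V$ satisfies (1). ∎

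### A.2 Proof for Lemma 2

Constants in this proof may depend on $B$, but not on $M$, $q$ or $S$. We assume $M\varepsilon\le1$. Put
$$\psi(t)=\min\Big\{1,\Big(\frac{d_S(\gamma(t))}{M\varepsilon}-1\Big)_+\Big\},\qquad\Lambda=2L+2 .$$
The function $\psi$ is $B/(M\varepsilon)$-Lipschitz. Hypothesis 3 gives $\int_0^q\psi\ge q/2$ and $\int_{t'}^t\psi\ge(t-t')/2-1$ for real $t'\le t$. Hence
$$\int_0^q(L-\Lambda\psi)\le-q,\qquad\int_{t'}^t(L-\Lambda\psi)\le\Lambda-(t-t'). \tag{9}$$

*A periodic solution.* Consider the time-periodic equation
$$\dot x=f_\varepsilon(x)-\Lambda\psi(t)\,(x-\gamma(t)).$$
By Grönwall's inequality and (9), its time-$q$ map is a contraction of $\mathbb R^n$. It therefore has a $q$-periodic solution $x=\gamma+\xi$. Almost everywhere,
$$\tfrac{d}{dt}\|\xi\|\le(L-\Lambda\psi)\|\xi\|+B\varepsilon .$$
Integrating from $-\infty$ and using (9) gives $\|\xi\|\le e^\Lambda B\varepsilon$. The equation then gives $\|\dot\xi\|\le C\varepsilon$. For small $\varepsilon$, the curve $x$ lies in $X$.

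*Extension to a vector field.* Let $v=-\Lambda\psi\xi$. Then $\|v\|\le C\varepsilon$, and $v$ is $C/M$-Lipschitz in $t$. With $\tau=\min\{|t-t'|,M\varepsilon\}$, we obtain
$$\|\xi(t)-\xi(t')\|\le C\tau/M,\qquad\|v(t)-v(t')\|\le C\tau/M .$$
For large $M$, hypothesis 2 now gives $\|x(t)-x(t')\|\ge\tau/(2B)$. So the map $x(t)\mapsto v(t)$ is well defined and $C/M$-Lipschitz.

If $v(t)\ne0$, then $d_S(x(t))\ge(M-C)\varepsilon\ge M\varepsilon/2$. Hence $\|v(t)\|\le(C/M)\,d_S(x(t))$ for all $t$. The map therefore remains $C/M$-Lipschitz when we define it to be zero on $S\cup\{0\}$.

Choose $M$ so that $C/M\le\sigma$. Extend the map to $\mathbb R^n$ by Kirszbraun's theorem and add it to $f_\varepsilon$. The resulting field is consistent and has $x$ as a periodic orbit. ∎

### A.3 Proof for Lemma 3

*A small set containing long orbit segments.* Order $\mathbb R^n$ lexicographically. Let $Z$ be the set of points of $X\setminus\mathrm{Per}$ that are the least point of their full orbit. The sets $\mathrm{Per}$ and $\{x:\varphi_t(x)<x\text{ for some }t\}$ are projections of $\sigma$-compact sets, so $Z$ is Borel.

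The set $Z$ meets each orbit at most once, and those orbits are not periodic. Hence the sets
$$Z_j=\{\varphi_t(z):\ z\in Z,\ \ 9Rj\le t\le9Rj+8R\},\qquad j=0,1,\dots,$$
are disjoint subsets of $X$. They are Lebesgue measurable, being continuous images of Borel sets. Some $Z_j$ therefore has volume less than $1/R$. Choose an open set $G\supseteq Z_j\cup\mathrm{Per}$ of volume less than $1/R$. The set
$$O=\{x:\ \varphi_t(x)\in G\text{ for all }0\le t\le8R\}$$
is open.

Every forward orbit in $X$ meets $O$. Indeed, its limit set is nonempty, compact and invariant, so it has a least point $z$. If $z$ is periodic, then $z\in O$. Otherwise $z\in Z$ and $\varphi_{9Rj}(z)\in O$. In both cases the open set $O$ meets the limit set, and hence the orbit.

By compactness of $X$, there are a smooth function $\rho_0\ge0$ with compact support in $O$ and a time $T>0$ such that
$$\bar\rho:=\frac1T\int_0^T\rho_0\circ\varphi_t\,dt>0\quad\text{on }X .$$

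*The functions.* Put $\rho=\int_0^{8R}\rho_0\circ\varphi_{-t}\,dt$. Its support is a compact subset of $G$, and
$$\dot\rho=\rho_0-\rho_0\circ\varphi_{-8R}\le\rho_0 .$$
The $C^1$ function $b_t=\int_0^t\rho_0\circ\varphi_\tau\,d\tau$ satisfies $\dot b_t=\rho_0\circ\varphi_t-\rho_0$. Define
$$b=\frac12\int_0^{8R}b_{-t}\,dt-\frac{2R}T\int_0^Tb_t\,dt .$$
Then
$$\dot b=\tfrac12(\rho-8R\rho_0)-2R(\bar\rho-\rho_0)=\rho/2-2R\rho_0-2R\bar\rho .$$
The lemma follows with $c_R=2R\min_X\bar\rho$. ∎

### A.4 Proof for Theorem 2

**(a)** The upper bound follows from Lemma 1. For the lower bound, suppose that $|S|\le c\varepsilon^{-n}$ with $c$ small.

If the equilibria in $X$ have positive measure, one of them, $z$, satisfies $\sigma d_S(z)\ge\varepsilon\max_X\|f_1\|$. By (2), some consistent field vanishes at $z$.

Otherwise the nonconstant periodic orbits have positive measure. Let $Y_B$ be the set of $z\in X$ for which there is $q\in[1/B,B]$ such that $\varphi_q(z)=z$ and
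$$\operatorname{dist}(\varphi_t(z),\partial X)\ge1/B,\qquad\|\varphi_t(z)-\varphi_{t'}(z)\|\ge|t-t'|/B\qquad(t,t'\in\mathbb R/q\mathbb Z).$$
These sets are compact and increase with $B$. Each nonconstant periodic orbit in the interior of $X$ is a $C^1$ embedded circle, so it lies in some $Y_B$. Fix $B\ge1+\max_X(\|f_0\|+\|f_1\|)$ such that $Y_B$ has positive measure, and take $M$ from Lemma 2.

The Jacobian of $\varphi_t$ is bounded for $|t|\le B$. Hence
$$\int_{Y_B}\operatorname{meas}\{t\in[0,B]:d_S(\varphi_t(z))<2M\varepsilon\}\,dz\le C(|S|+1)(M\varepsilon)^n .$$
For small $c$, the integrand is at most $1/(2B)$ at some $z\in Y_B$. Lemma 2 applies to $\gamma(t)=\varphi_t(z)$. In both cases $S$ is not a certificate.

**(b)** Fix $R\ge2$ and take $W$ from (4). In this part, $C$ is independent of $R$. On $X$ we have
$$\nabla u\cdot f_\varepsilon\le-1,\qquad\|\nabla u\|\le C/\varepsilon,\qquad0\le u-\zeta(u)\le2R .$$
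Write $\nabla W=m\nabla u+\xi$, where
$$m=(1-\eta\rho)\zeta'(u)+\eta\rho\ \ge\ \eta\rho,\qquad\xi=\eta\big[(u-\zeta(u))\nabla\rho+\nabla b\big].$$
On $X$, the norm of $\xi$ is at most a number $B_R>0$ that is independent of $\varepsilon$. Lemma 3 gives $\xi\cdot f_0\le m/2-\eta c_R$. For small $\varepsilon$, therefore,
$$\nabla W\cdot f_\varepsilon\le-m/2-\eta c_R/2 .$$
Put
$$\Sigma=\partial X\cup\operatorname{supp}\rho\cup\{x\in X:u(x)\in R\mathbb Z+[0,1]\},\qquad w=\min\{1,\eta c_R/(2B_R)\}.$$
We have $m=0$ on $X\setminus\Sigma$ and $h=\varepsilon$ on $\Sigma$. Hence $h\|\nabla W\|\le Cm+\eta c_R/2$ on $X$. So (3) holds with $a=1/(2C+2)$, which is independent of $R$.

To count the samples, note that
$$\varepsilon^n\int_{X_2}h^{-n}\le\operatorname{vol}\{\operatorname{dist}(\cdot,\Sigma)\le\sqrt R\,\varepsilon\}+CR^{-n/2}+C(\varepsilon/w)^n .$$
As $\varepsilon\to0$, the volume of the neighborhood of $\partial X\cup\operatorname{supp}\rho$ tends to a limit of at most $1/R$. On the neighborhood of the rest of $\Sigma$, we have $\operatorname{dist}(u,R\mathbb Z)\le C\sqrt R$. Near $X$, the function $H$ is a coordinate in each of finitely many $C^1$ charts, so this set has volume at most $C/\sqrt R$ for small $\varepsilon$.

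Lemma 1 now gives robust certificates of size at most $C\varepsilon^{-n}/\sqrt R$ for all small $\varepsilon$. Their robustness constant is independent of $R$. Since $R$ is arbitrary, the claim follows. ∎

### A.5 Proof for Theorem 3(b)

Choose $\omega'\in(2\pi/t)\mathbb Z^k$ with $\|\omega'-\omega\|\le\varepsilon$. Write $\omega'=2\pi p/q$, where $p\in\mathbb Z^k$ is primitive and $0<q\le t$. Some coordinate of $\omega'$ is within $\varepsilon$ of $1$, so $q\ge2$.

We claim that
$$\operatorname{dist}(\tau\omega',2\pi\mathbb Z^k)\ge c\min\{|\tau|,1/q\}\qquad\text{for }|\tau|\le q/2. \tag{10}$$
Let $m\in\mathbb Z^k$. If $m\in\mathbb Zp$, then $\|\tau\omega'-2\pi m\|\ge|\tau|\|\omega'\|$. Otherwise $m$ is not parallel to $p$. Its distance from the line $\mathbb Rp$ is then $\|m\wedge p\|/\|p\|\ge1/\|p\|\ge c/q$. This proves (10).

Let $A'=\operatorname{diag}(i\omega'_j)$ and
$$Z=\{z\in\mathbb C^k:\ 1.2\le\|z\|\le1.8,\ \ |z_j|\ge k^{-1/2}\text{ for all }j\}.$$
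For $z\in Z$, the curve $\gamma_z(\tau)=e^{\tau A'}z$ is $q$-periodic. By (10),
$$\|\gamma_z(\tau)-\gamma_z(\tau')\|\ge c\min\{|\tau-\tau'|,1/q\}.$$
Also $\|\dot\gamma_z-f_\varepsilon(\gamma_z)\|\le C\varepsilon$. Thus hypotheses 1 and 2 of Lemma 2 hold with a fixed $B$, provided $M\varepsilon\le1/q$. The assumption $t\le c/\varepsilon$ ensures this.

The set $Z$ has positive volume, and rotations preserve volume. So the average over $z\in Z$ of the measure in hypothesis 3 is at most $Cq(|S|+1)(M\varepsilon)^n$. If $|S|\le c\varepsilon^{-n}/t$ with $c$ small, this average is at most $1=\min\{1,q/2\}$. Lemma 2 then applies to some $\gamma_z$, and $S$ is not a certificate. ∎

### A.6 Proof for Lemma 4

The curve $z(t)=e^{-tA}\varphi^\varepsilon_t(x)$ solves $\dot z=\varepsilon e^{-tA}f_1(e^{tA}z)$. By Grönwall's inequality, there is a constant $C_1$ such that, for $\|x\|\le3$ and $\varepsilon|t|\le1$,
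$$\|\varphi^\varepsilon_t(x)-e^{tA}x\|\le C_1\varepsilon|t|,\qquad\|D\varphi^\varepsilon_t(x)\|\le C_1,\qquad\|D\varphi^\varepsilon_t(x)^{-1}\|\le C_1. \tag{11}$$
Since $w\to0$, these bounds apply for $|t|\le2JK$, for any fixed $J$, once $\varepsilon$ is small.

*Packing the torus.* In $\mathbb R^k/2\pi\mathbb Z^k$, let
$$T=\{t\omega+\xi:\ 0\le t\le K,\ \|\xi\|\le w/3\}.$$
By (5), the points $t\omega$ with $t\in w\mathbb Z\cap[0,K)$ are $w$-separated. Hence $\operatorname{vol}T\ge cKw^{k-1}$.

Let $\Theta$ be maximal such that the translates $\theta+T$, $\theta\in\Theta$, are disjoint. Then $|\Theta|\le C/(Kw^{k-1})$, and $\Theta+T-T$ is the whole torus. Apply this to $\theta'-3K\omega$. For every $\theta'$, we obtain $\theta\in\Theta$ and $t\in[2K,4K]$ such that $\theta'-t\omega$ is within $w$ of $\theta$.

*Choosing the points.* Given $x\in X$, let $\theta'$ be a vector of arguments of its coordinates, and take $t$ as above. Then $e^{-tA}x$ is within $Cw$ of a point
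$$(\ell_je^{i\theta_j})_{j\le k},\qquad\ell\in w\mathbb Z^k\cap[0,2]^k,\quad\theta\in\Theta .$$
By (11), so is $\varphi^\varepsilon_{-t}(x)$, with a larger $C$. There are at most $C/(Kw^{n-1})$ such points.

Let $\alpha\in(0,1)$ be a constant, to be fixed below. Replace each point by an $\alpha w$-net of the ball of radius $Cw$ around it. This gives a set $P$ of at most $C_\alpha/(Kw^{n-1})$ points. For every $x\in X$ there are $p\in P$ and $t\in[2K,4K]$ with
$$\|\varphi^\varepsilon_{-t}(x)-p\|\le\alpha w,\qquad\text{and hence}\qquad\big|\|p\|-\|x\|\big|\le C_2w, \tag{12}$$
where $C_2=4C_1+1$. Discard the points of $P$ outside $\{1/2\le\|p\|\le5/2\}$, which are never used.

*The cores cover $X$.* We have $\|Ap\|\ge\frac12\min_j\omega_j$. So near $p$, the field $f_\varepsilon$ is uniformly transverse to the hyperplane $p+(Ap)^\perp$. The orbit through $\varphi^\varepsilon_{-t}(x)$ therefore meets this hyperplane within time $C\alpha w$, forward or backward, at a point $p+y$ with $\|y\|\le C\alpha w$. Here $C$ is independent of $\alpha$.

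Fix $\alpha$ so that $C\alpha\le\kappa/2$. Then $x=\Psi_p(t',y)$ with $K\le t'\le5K$, and
$$s(t',y)\ge\kappa w-\kappa\varepsilon-\kappa w/2>0,$$
because $K\ge3$. Thus $x\in G_p$.

*The ordering.* Put $J=\max\{6,(C_2+1)/\kappa\}$. Suppose that the same $x$ lies in $E_{p'}$, say $x=\Psi_{p'}(t,y)$ with $JK\le t\le2JK$ and $\|y\|\le\kappa\varepsilon t$. By (11), the trajectory from $p'+y$ to $x$ stays within $2C_1Jw$ of $X$. Its norm therefore decreases at rate at least $2\kappa\varepsilon$, and
$$\|x\|\le\|p'\|+\kappa\varepsilon t-2\kappa\varepsilon t\le\|p'\|-\kappa Jw .$$
Together with (12), this gives $\|p\|\le\|p'\|-w$. ∎

### A.7 Proof for Lemma 5

On $\mathcal C_p$, the derivative of $\Psi_p$ is
$$(\tau,\xi)\mapsto D\varphi^\varepsilon_t(p+y)\,\big[\tau f_\varepsilon(p+y)+\xi\big].$$
Here $f_\varepsilon(p+y)=Ap+O(w)$ and $\xi\perp Ap$. By (11), this derivative and its inverse have norm at most $C$. So $\Psi_p$ is a local $C^1$ diffeomorphism near $\mathcal C_p$, and it is $C$-Lipschitz on the convex set $\mathcal C_p$.

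*The function.* Let $\chi$ be smooth, with $\chi(t)=1$ for $t\le JK$ and $\chi(t)=0$ for $t\ge2JK$. The function
$$U(t,y)=\chi(t)\,e^t\,s(t,y)_+^2$$
is $C^1$ and is supported in $\mathcal C_p$. Define
$$W_p(x)=\sum_{z\in\mathcal C_p,\ \Psi_p(z)=x}U(z).$$
The sum is finite, because $\mathcal C_p$ is compact and $\Psi_p$ is a local diffeomorphism. For the same reason, near any point $W_p$ is a finite sum of functions $\tilde U=U\circ\Psi_p^{-1}$, one for each local inverse branch. Hence $W_p$ is $C^1$.

*The margin.* Let $x\notin E_p$. Every preimage $(t,y)\in\mathcal C_p$ of $x$ has $t<JK$. Branches with $s\le0$ have zero gradient at $x$. On a branch with $s>0$,
$$\nabla\tilde U\cdot f_\varepsilon=\partial_tU=e^ts\,(s+2\kappa\varepsilon),\qquad\|\nabla\tilde U\|\le C\|\nabla U\|\le Ce^ts .$$
Moving $y$ radially outward by $\kappa\varepsilon t-\|y\|\le s+\kappa\varepsilon$ reaches the lateral boundary of $\mathcal C_p$. Hence
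$$h(x)\le\varepsilon+\operatorname{dist}(x,\Sigma_p)\le C(s+2\kappa\varepsilon).$$
For a small constant $a$, it follows that $\Gamma(\tilde U)\ge\frac12\partial_tU>0$ at $x$. By the triangle inequality, $\Gamma(W_p)(x)$ is at least the sum of these terms. It is therefore nonnegative, and it is positive if $x\in G_p$.

*The integral.* Let $0<\delta\le w$. The set $\{(t,y)\in\mathcal C_p:\|y\|=\kappa\varepsilon t\}$ can be covered by $C(K/\delta)(w/\delta)^{n-2}$ balls of radius $\delta$. Since $\Psi_p$ is $C$-Lipschitz,
$$\operatorname{vol}\{\operatorname{dist}(\cdot,\Sigma_p)\le\delta\}\le CKw^{n-2}\delta .$$
Splitting the integral in (7) into dyadic ranges of the distance bounds it by
$$CKw^{n-2}\sum_{j\ge0}(2^j\varepsilon)^{1-n}\le CKw^{n-2}\varepsilon^{1-n}. \qquad∎$$

### A.8 Proof for Theorem 4

If $r=1$, all undamped orbits are periodic, and Theorem 2(a) gives every claim. Assume $r\ge2$. Then $\Delta(t)>0$ for $t>0$. The times in (6) therefore tend to infinity with $Y$, which gives $\mu\ge r/(r-1)>1$.

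For $\nu>1$, consider the condition
$$\Delta(t)\ge c_\nu t^{1-\nu}\qquad\text{for all }t\ge1. \tag{13}$$
Constants below may depend on $\nu$. Condition (13) implies $K(\varepsilon)\ge c\varepsilon^{-1/\nu}$, so Theorem 3(a) gives
$$N(\varepsilon)\le C\varepsilon^{-n+1/\nu}. \tag{14}$$

*The limit superior.* Condition (13) holds for every $\nu>\mu$. Hence the limit superior is at most $n-1/\mu$. When $\mu=\infty$, use $N\le C\varepsilon^{-n}$ instead.

Conversely, let $1<\nu<\mu$. There are arbitrarily large $t$ with $\Delta(t)\le t^{1-\nu}$. For $\varepsilon=t^{-\nu}$, we have $\Delta(t)\le\varepsilon t$ and $\varepsilon t\to0$. Theorem 3(b) gives $N(\varepsilon)\ge c\varepsilon^{-n+1/\nu}$ along this sequence. Letting $\nu\uparrow\mu$ proves the formula.

*A lower bound for every small $\varepsilon$.* Assume (13). The time $t$ in (6) then satisfies $t\ge cY^{1/(\nu-1)}$, so $\Delta(t)/t\le CY^{-\nu/(\nu-1)}$. Taking $Y=\lceil C\varepsilon^{-(\nu-1)/\nu}\rceil$ with $C$ large gives
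$$\Delta(t)\le\varepsilon t,\qquad t\le C\varepsilon^{-\lambda},\qquad\lambda=(r-1)(\nu-1)/\nu .$$
If $\lambda<1$, Theorem 3(b) yields
$$N(\varepsilon)\ge c\varepsilon^{-n+\lambda}. \tag{15}$$
At $\nu=r/(r-1)$, both $\lambda$ and $1/\nu$ equal $1-1/r$. So (14) and (15) prove the general statement in (b). They also prove (a), once we know that (13) holds for every $\nu>r/(r-1)$.

*The arithmetic conditions.* Recall that some $\omega_j$ equals $1$. If $t\ge1$ and $\Delta(t)<1$, then $|t-2\pi m|\le\Delta(t)$ for an integer $1\le m\le t$, and
$$\max_j\operatorname{dist}(m\omega_j,\mathbb Z)\le\Delta(t).$$
It therefore suffices to bound the left side from below.

Schmidt's theorem [17] states the following. If $1,\alpha_2,\dots,\alpha_r$ are real algebraic numbers that are linearly independent over $\mathbb Q$, then for every $\delta>0$ there is $c_\delta>0$ such that
$$\max_i\operatorname{dist}(m\alpha_i,\mathbb Z)\ge c_\delta\,m^{-1/(r-1)-\delta}\qquad\text{for all integers }m\ge1 .$$
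For algebraic frequencies, apply it to a $\mathbb Q$-basis that is chosen among the $\omega_j$ and contains $1$. For almost every choice of frequency ratios, the same inequality holds with $r=k$ by the Borel–Cantelli lemma. This proves (a).

Finally, $|m^2-2\ell^2|\ge1$ for all integers $m\ge1$ and $\ell$. This gives $\operatorname{dist}(m/\sqrt2,\mathbb Z)\ge c/m$, so (b) applies to $\omega=(1/\sqrt2,1)$. ∎
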